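# Adaptive Memory Momentum Replaces Learning Rate Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

With a constant learning rate, SGD with momentum stalls at a noise floor, and the usual remedy is to decay the learning rate. Topollai and Choromanska (2026) proposed adapting the momentum coefficient instead, and suggested that this could stand in for a schedule. We determine when it can. If the coefficient is chosen before the current gradient is drawn, the iterates fail to converge even on an isotropic quadratic. This covers every momentum schedule and every rule that looks only at the past. In contrast, we give a closed-form randomized rule, built from one inner product with the current gradient, that removes the floor. With a constant learning rate and batch size, its last iterate converges at rate $\tilde O(T^{-1/2})$ on smooth convex problems and $\tilde O(T^{-1})$ on strongly convex ones. These exponents are optimal. The rule also finds stationary points of non-convex functions. If each step is scaled by an independent exponential variable, it converges on non-smooth convex problems for every learning rate, however large. No analysis that treats the noise as a general martingale difference sequence can prove the fixed-step results, because they are false for such noise. Our proofs rest on an entropy inequality for the joint law of the iterate and the momentum.

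## 1 INTRODUCTION

Most stochastic optimizers move along a running average of gradients:

$$d_{t+1}=\beta_t d_t+(1-\beta_t)g_t,\qquad x_{t+1}=x_t-\eta d_{t+1}. \tag{1}$$

Here $g_t$ is a stochastic gradient of $f:\mathbb R^n\to\mathbb R$ at $x_t$, $\eta$ is the learning rate, and $\beta_t\in[0,1]$ controls the memory of the method. When $\eta$ and $\beta_t$ are constant, gradient noise keeps the iterates away from the minimizer.

Topollai and Choromanska (2026) compute $\beta_t$ from a model of the loss made of two planes, one with slope $g_t$ and one with slope $d_t$. Their Adaptive Memory (AM) method tolerates large learning rates in experiments, and they put it forward as an alternative to warm-up and scheduling. Their theorems do not reach this regime, since their $T^{-1/2}$ rates require $\eta=1/\sqrt T$.

Can the choice of $\beta_t$ alone make (1) converge while $\eta$ stays fixed? There is good reason for doubt. Each $d_t$ is a convex combination of $d_0$ and past gradients, so $T$ steps always distribute a total weight of $\eta T$. Memory can shift this weight between samples but cannot reduce it. We show that convergence is nevertheless possible. **Our contributions are the following.**

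**i) Limits of memory.** If $\beta_t$ is chosen before $g_t$ is drawn, a noise floor persists, even when the rule knows $f$ and its minimizer (Theorem 3.7).

**ii) Methodology.** We use the gap between the two planes to bias a coin that decides whether the memory is refreshed. The rule costs $O(n)$ per step and needs no additional buffer.

**iii) Convergence guarantees.** With $\eta$ constant, we prove last-iterate rates for convex and strongly convex objectives (Theorem 3.4) and a stationarity rate for non-convex ones (Theorem 3.5). With exponentially scaled steps, the convex result holds for every $\eta>0$ without smoothness (Theorem 3.6). The noise may be skewed, degenerate, and discontinuous in $x$.

To our knowledge, these are the first guarantees in which the momentum coefficient alone removes the noise floor of (1).

## 2 RELATED WORK

### 2.1 Momentum Methods

Existing analyses find that momentum does not reduce noise at leading order. The stationary covariance of (1) is independent of a constant $\beta$ to first order in $\eta$ (Gitman et al., 2019). Wang et al. (2024) and Everett and Paquette (2026) reach similar conclusions in other regimes. Last-iterate guarantees with increasing momentum are known (Sebbouh et al., 2021), but they use a vanishing or horizon-dependent learning rate. Exact convergence with a constant learning rate has relied on interpolation or on further mechanisms: iterate averaging for least squares (Bach and Moulines, 2013), variance reduction (Johnson and Zhang, 2013), or growing batches.

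### 2.2 Model-Based Optimization

The two-plane model descends from aggregation in bundle methods (Kiwiel, 1983). MoMo (Schaipp et al., 2023) and NGN-M (Islamov et al., 2025) gain robustness by adapting the length of the step. AM, the closest earlier work, adapts only $\beta_t$. We keep that restriction and use a different rule.

### 2.3 Thermostats and Randomized Dynamics

Several of our ingredients come from other areas.

- Matching friction to the noise covariance is the principle behind stochastic gradient thermostats (Chen et al., 2014; Shang et al., 2015). Karoni et al. (2026) use adaptive friction for training.
- Jump processes can sample a Gibbs law exactly from unbiased gradients (Bouchard-Côté et al., 2018; Bierkens et al., 2019). Yoshida et al. (2024) use this to study SGD with random learning rates.
- A coin whose bias is linear in an inner product drives the self-balancing walk of Alweiss et al. (2021).
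- Exponential scaling, which makes a linearization exact in expectation, is taken from Zhang and Cutkosky (2024). We also apply it to the forgetting time.
- Lemma A.1 is an integral fluctuation inequality in the sense of Jarzynski (1997) and Seifert (2005). Balsubramani (2026) develops related information identities for SGD. The cross term in our energy is the usual one from hypocoercivity (Villani, 2009).

## 3 METHOD

### 3.1 A Simple Motivation

Let both planes of the AM model pass through $(x_t,f(x_t))$. Keeping the memory unchanged would lead to the point $x_t-\eta d_t$. At that point, the gradient plane exceeds the momentum plane by

$$\eta\langle d_t-g_t,d_t\rangle .$$

We make forgetting more likely when this gap is large. Suppose we refresh with probability $\frac12+\frac\eta\theta\langle d_t-g_t,d_t\rangle$, and then draw $1-\beta_t$ from an exponential law with small mean $2\gamma$.

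A heuristic calculation shows the effect. For pure noise with covariance $\Sigma$, each step injects covariance $4\gamma^2\Sigma$ into $d_t$. The bias of the coin adds a friction $-(2\eta\gamma/\theta)\Sigma d_t$. These balance at covariance $(\gamma\theta/\eta)I$, whatever $\Sigma$ is. Thus $\theta$ acts as a temperature that we can lower while $\eta$ stays fixed.

### 3.2 Randomized Adaptive Memory

To obtain a valid probability, we clip softly. Given $\gamma$, define

$$M=8\log\tfrac1\gamma,\qquad \operatorname{sp}(u)=\tfrac1M\log(1+e^{Mu}),\qquad \psi(y)=\operatorname{sp}(y+\tfrac14)-\operatorname{sp}(y-\tfrac14)-\tfrac14 .$$

The function $\psi$ is a smooth version of clipping to $[-\frac14,\frac14]$. We write $\psi_t$ when $\gamma=\gamma_t$.

> **Algorithm 1: Randomized Adaptive Memory**
>
> **Input:** learning rate $\eta$, point $\bar x$, forgetting rates $\gamma_t$, temperatures $\theta_t$.
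>
> **Initialize:** independently, $x_0\sim N(\bar x,\eta\theta_0I)$ and $d_0\sim N(0,\frac{\gamma_0\theta_0}{\eta}I)$.
>
> **For** $t=0,1,2,\dots$
> 1. Draw $g_t$ at $x_t$ and set $y_t=\frac{\eta}{\theta_t}\langle d_t-g_t,d_t\rangle$.
> 2. With probability $\frac12+\psi_t(y_t)$, set $\beta_t=U_t^{2\gamma_t}$ with $U_t$ uniform on $(0,1)$. Otherwise set $\beta_t=1$.
> 3. Apply (1).

### 3.3 Convergence Guarantees

Throughout, $C$ denotes an absolute constant.

**Assumption 3.1 (Smoothness).** The gradient $\nabla f$ is $L$-Lipschitz, $f^*=\inf f$ is finite, and $f(\bar x)-f^*\le\Delta$.

**Assumption 3.2 (Oracle).** Given the past, $g_t$ has a law $P_{x_t}$ that depends measurably on $x_t$ alone. There are $\sigma>0$ and $s\le\sigma$ such that, for $g\sim P_x$, the noise $\xi=g-\nabla f(x)$ satisfies

$$\mathbb E\xi=0,\qquad \|\xi\|\le\sigma,\qquad \mathbb Ee^{\langle u,\xi\rangle}\le e^{s^2\|u\|^2/2}\quad\text{for all }u .$$

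Independent mini-batches give an oracle whose law depends only on $x_t$. The value $s=\sigma$ is always valid. For noise that is uniform on a sphere or has independent random signs, $s=\sigma/\sqrt n$.

**Assumption 3.3 (Convexity and growth).** The function $f$ is convex. For some minimizer $x^*$, some $R\ge0$ and some $\mu>0$,

$$\|x-x^*\|^2\le R^2+\frac{f(x)-f^*}{\mu}\quad\text{for all }x .$$

Strongly convex functions satisfy this with $R=0$. Any smooth convex $f$ with a minimizer in a known ball $\mathcal B$ of radius $R_0$ is covered after adding $\frac L2\operatorname{dist}(x,\mathcal B)^2$. This penalty doubles the smoothness constant, preserves the minimum, and gives $R^2=8R_0^2$ and $\mu=L/4$.

**Theorem 3.4 (Convex convergence).** *Let Assumptions 3.1–3.3 hold and fix $\eta\le1/(300L)$. Put $D^2=R^2+\Delta/\mu$ and $t_0=\lceil 26400/(\eta\mu)\rceil$. Run Algorithm 1 with*

$$\gamma_t=\frac{60}{t+t_0},\qquad \theta_t=sR\sqrt{\frac{\gamma_t}{n}}+\gamma_t\Big(1300\,\eta\sigma^2\log\frac1{\gamma_t}+\frac{20s^2}{\mu}+\frac{D^2}{n\eta}\Big). \tag{2}$$

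*Then for every $T\ge1$, with $N=T+t_0$,*

$$\mathbb Ef(x_T)-f^*\le C\log N\left(sR\sqrt{\frac nN}+\frac{n\eta\sigma^2\log N+ns^2/\mu+D^2/\eta}{N}\right).$$

*If $R=0$, then also $x_T\to x^*$ almost surely.*

The rule does not need to know $T$, and the $N^{-1/2}$ term does not grow with $\eta$. When $s=\sigma/\sqrt n$, that term is $\sigma R/\sqrt N$, as for SGD with a tuned decaying learning rate. The exponents $1/2$ and, for $R=0$, $1$ are optimal among all stochastic first-order methods (Nemirovski and Yudin, 1983; Agarwal et al., 2012).

**Theorem 3.5 (Non-convex convergence).** *Let Assumptions 3.1 and 3.2 hold and fix $\eta\le1/(300L)$. Run Algorithm 1 with constants $\gamma\le\eta L/400$ and $\theta=\gamma\big(1300\,\eta\sigma^2\log\frac1\gamma+20s^2/L\big)$. Then for every $T\ge1$,*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\frac{20L\Delta}{\gamma T}+20Ln\theta\Big(3+\frac{\log(80T)}{\gamma T}\Big).$$

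The long-run error therefore tends to zero with $\gamma$ at fixed $\eta$. Taking $\eta=1/(300L)$ and tuning $\gamma$ gives the rate $\tilde O\big(\sigma\sqrt{nL\Delta/T}+(L\Delta+n\sigma^2)/T\big)$.

We can drop both smoothness and the bound on $\eta$ by using the position update

$$x_{t+1}=x_t-\eta S_td_{t+1},\qquad S_t\sim\operatorname{Exp}(1)\text{ independent}. \tag{3}$$

The learning rate then has the same law, with mean $\eta$, at every step.

**Theorem 3.6 (Every learning rate).** *Let $f_0$ be convex, with a minimizer in the ball $\mathcal B$ of radius $R_0$ around $\bar x$. Suppose the law of its oracle depends only on $x$, its mean is a subgradient, its outputs have norm at most $G$, and its noise is sub-Gaussian with parameter $s\le G$. Fix any $\eta>0$. Run Algorithm 1 with (3) on $f=f_0+\operatorname{dist}(\cdot,\mathcal B)^2/(600\eta)$, using (2) with $\sigma=G$, $R^2=8R_0^2$, $\mu=1/(1200\eta)$ and $\Delta=GR_0$. Then for every $T\ge2$,*

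$$\mathbb Ef_0(x_T)-\min f_0\le C\log T\left(sR_0\sqrt{\frac nT}+\frac{n\eta G^2\log T+R_0^2/\eta}{T}\right).$$

The proofs, in Supplement Sections A–C, share one idea. Noise heats the momentum. Since the oracle sees $x_t$ but not $d_t$, any heating that the coin fails to remove must increase the entropy of $(x_t,d_t)$. That entropy can grow only by $\tilde O(n)$ over the whole run.

### 3.4 What Matters When Adapting $\beta$

Call a rule *predictable* if, given the past, $\beta_t$ is independent of $g_t$. Such a rule may be randomized, may know $f$, and may draw extra mini-batches.

**Theorem 3.7 (Predictable rules have a noise floor).** *Let $n\ge12$ and $\eta>0$. Let $f$ be differentiable and depend only on $\|x\|$, and let the noise be uniform on the sphere of radius $\sigma$. Run (1) with any predictable rule from linearly independent $x_0,d_0$. Put $r=\eta\sigma/80$.*

*(a) If $\|\nabla f(x)\|\le\sigma$ for $\|x\|\le r$, then $\limsup_t\|x_t\|\ge r$ almost surely.*

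*(b) If $\|\nabla f\|\le\sigma$ everywhere and $\|d_0\|\le2\sigma$, then $\liminf_T\frac1T\sum_{t<T}\mathbb P(\|x_t\|>r)\ge c$ for an absolute constant $c>0$.*

*(c) Suppose the noise is instead uniform on the sphere of radius $\sigma$ in $\operatorname{span}(x_t,d_t)^\perp$. Then (a) and (b) hold for every rule, predictable or not.*

Random initializations are covered by conditioning. On $f(x)=\frac L2\|x\|^2$ with $\eta\le1/(300L)$, Algorithm 1 thus converges to the minimizer with probability one, and every predictable rule does so with probability zero. Part (b), applied to a radial Huber function, gives the corresponding separation for Theorem 3.5.

The noise in (c) is bounded and conditionally unbiased. Hence the usual condition $\mathbb E[g_t\mid\text{past}]=\nabla f(x_t)$ cannot replace Assumption 3.2.

A cap $\beta_t\le\beta_{\max}<1$, as in AM, also prevents convergence on the quadratic. Indeed, $x_t\to0$ forces $d_t\to0$, while $\|d_{t+1}-d_t\|\ge(1-\beta_{\max})(\sigma-o(1))$.

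## 4 DISCUSSION AND FUTURE WORK

Adaptive memory can replace learning rate decay, and in the worst case it must depend on the current gradient to do so. The correlation between $\beta_t$ and $g_t$, which is the main obstacle in the analysis of AM, is what cancels the noise.

The results have limits. The bounds improve on the constant-rate floor only once $T$ exceeds $n$. For very anisotropic noise, $s\sqrt n$ can be $\sqrt n$ times larger than $\sigma$, and the non-convex rate carries a factor $\sqrt n$ that tuned SGD avoids. The parameters use problem constants, the numerical constants are not optimized, and we report no experiments. Open directions include (i) reducing the dependence on $n$ through per-layer coefficients, (ii) proving Theorem 3.6 without random scaling, and (iii) extending the entropy argument to adaptive preconditioners.

---

# Supplement

## A THE ENTROPY INEQUALITY

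Consider one step from $z=(x,d)$ to $z'=(x',d')$, and drop the index $t$. Put

$$y(d,g)=\frac\eta\theta\langle d-g,d\rangle,\qquad d(u)=g+e^{-u}(d-g).$$

Let $B\in\{0,1\}$ indicate a refresh. Let $\tau=-2\gamma\log U$, which is exponential with mean $2\gamma$ and independent of $(g,B)$. Then $d'=d(B\tau)$. Define

$$\chi(y)=y-\psi(y)=\operatorname{sp}(y-\tfrac14)-\operatorname{sp}(-y-\tfrac14),\qquad \omega(y)=\operatorname{sp}(y-\tfrac14)+\operatorname{sp}(-y-\tfrac14).$$

Both $\psi$ and $\chi$ are odd, increasing and 1-Lipschitz, and $|\psi|<\frac14$. For $h\in\{\psi,\chi,\omega\}$, let $\bar h(x,d)=\mathbb Eh(y(d,\tilde g))$, where $\tilde g\sim P_x$ is a fresh sample. Unbiasedness gives

$$\theta\bar\psi(x,d)=\eta\langle d-\nabla f(x),d\rangle-\theta\bar\chi(x,d). \tag{4}$$

We will use that an exponential variable $\tau$ with mean $m$ satisfies

$$\mathbb E\int_0^\tau h(u)\,du=m\,\mathbb Eh(\tau). \tag{5}$$

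Gradients grow at most linearly and $z_0$ is Gaussian. Hence every $z_t$ has moments of all orders, and the expectations in Sections B and C are finite.

Let $\ell(x,g)$ satisfy $\mathbb E_{g\sim P_x}e^{\ell(x,g)}\le1$, and put

$$V=\exp\Big\{B\Big(\ell(x,g)-n\tau-\frac1\gamma\int_0^\tau\psi\big(y(d(u),g)\big)\,du\Big)\Big\}.$$

Define the weight of the step by

$$W=\frac{V}{1-\bar\psi(x,d')}\ \text{ under (1)},\qquad W=V\exp\int_0^S\bar\psi(x-\eta ud',d')\,du\ \text{ under (3)}.$$

**Lemma A.1.** *Let $\rho_0$ be the density of $z_0$, and let $\varphi$ be any Gaussian density on $\mathbb R^{2n}$. Then*

$$\sum_{t<T}\mathbb E\log W_t\le\mathbb E\log\rho_0(z_0)-\mathbb E\log\varphi(z_T).$$

*Proof.* Fix $x$. We first show that for every measurable $F\ge0$,

$$\int\mathbb E[VF(d')\mid x,d]\,\mathrm dd\le\int\big(1-\bar\psi(x,d)\big)F(d)\,\mathrm dd. \tag{6}$$

The event $B=0$ contributes $\int(\frac12-\bar\psi)F$.

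For $B=1$, the law of $g$ does not depend on $d$, so we may fix $g$ and $\tau$ and integrate over $d$ first. Substitute $v=d(\tau)$. The Jacobian is $e^{-n\tau}$, which is the factor present in $V$. Put

$$a(u)=\psi\big(y(g+e^u(v-g),g)\big),\qquad A(\tau)=\frac1\gamma\int_0^\tau\big(\tfrac12+a(u)\big)\,du .$$

The refresh probability at the starting point is $\frac12+a(\tau)$. So the coefficient of $e^\ell F(v)$ is

$$\int_0^\infty\frac{e^{-\tau/(2\gamma)}}{2\gamma}\big(\tfrac12+a(\tau)\big)e^{-\frac1\gamma\int_0^\tau a}\,d\tau=\frac12\int_0^\infty A'e^{-A}\,d\tau=\frac12 .$$

After averaging over $g$, the event $B=1$ contributes at most $\frac12\int F$. This proves (6).

Next we show that for every measurable $F\ge0$ on $\mathbb R^{2n}$,

$$\int\mathbb E[WF(z')\mid z]\,dz\le\int F. \tag{7}$$

Under (1), apply (6) to $F(x-\eta d,d)/(1-\bar\psi(x,d))$ and use that a shear preserves volume. Under (3), apply (6) and substitute $x'=x-\eta Sd$. With $b(u)=1-\bar\psi(x'+\eta ud,d)$, the coefficient of $F(x',d)$ is $\int_0^\infty b(S)e^{-\int_0^Sb}\,dS=1$.

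Iterating (7) gives $\mathbb E\big[\frac{\varphi(z_T)}{\rho_0(z_0)}\prod_{t<T}W_t\big]\le1$. Jensen's inequality completes the proof. ∎

## B ONE-STEP ESTIMATES

In this section we assume

$$\gamma\le\tfrac1{900},\qquad\theta\ge1300\,\eta\sigma^2\gamma\log\tfrac1\gamma. \tag{8}$$

We also fix a 1-Lipschitz map $w:\mathbb R^n\to\mathbb R^n$ such that, for all $x$ and almost every $g\sim P_x$,

$$q(x):=\langle\nabla f(x),w(x)\rangle\ge0,\qquad\|g\|^2\le2\sigma^2+\frac{q(x)}{150\eta}. \tag{9}$$

Expectations are conditional on $(x,d)$. The first lemma shows that clipping costs little.

**Lemma B.1.** *Put $I=\frac B\gamma\int_0^\tau\chi(y(d(u),g))\,du$ and $\kappa=\big(12\eta\gamma\|d\|^2+\gamma q/25\big)/\theta$. Then*

$$\mathbb E\bar\chi(x,d')-\bar\chi(x,d)\le\tfrac2{25}\bar\omega(x,d)+\kappa, \tag{10}$$

$$\bar\chi(x,d)-\mathbb EI\le-\tfrac2{25}\bar\omega(x,d)+\gamma+\tfrac32\kappa. \tag{11}$$

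*Proof.* We have $0\le\operatorname{sp}'\le M\operatorname{sp}$, and $\chi$ is 1-Lipschitz. So for $\epsilon_1,\epsilon_2\ge0$,

$$|\chi(y+\epsilon)-\chi(y)|\le(e^{M\epsilon_1}-1)\,\omega(y)+\epsilon_2\quad\text{whenever }|\epsilon|\le\epsilon_1+\epsilon_2. \tag{12}$$

Let $\Lambda=\|d\|+\big(2\sigma^2+q/(150\eta)\big)^{1/2}$. Then $\Lambda^2\le3\big(\sigma^2+\|d\|^2+q/(300\eta)\big)$. For $h\in\{g,\tilde g\}$,

$$|y(d(\tau),h)-y(d,h)|=\frac\eta\theta\big|\langle d(\tau)-d,\,d(\tau)+d-h\rangle\big|\le\frac{2\eta\tau\Lambda^2}{\theta}\le\epsilon_1+\epsilon_2,$$

where $\epsilon_1=6\eta\tau\sigma^2/\theta$ and $\epsilon_2=6\eta\tau\big(\|d\|^2+q/(300\eta)\big)/\theta$.

By (8), $M\epsilon_1$ is exponential with mean at most $96/1300<2/27$. Thus $\mathbb Ee^{M\epsilon_1}-1\le2/25$. Also $\mathbb E\epsilon_2=\kappa$. Since $\tau$ is independent of $(g,\tilde g,B)$, inequality (12) with $h=\tilde g$ gives (10).

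Now write $y=y(d,g)$. By (5), $\mathbb EI=\mathbb E\big[(1+2\psi(y))\,\chi(y(d(\tau),g))\big]$. Since $0<1+2\psi<\frac32$, inequality (12) gives

$$\bar\chi(x,d)-\mathbb EI\le-2\,\mathbb E[\psi(y)\chi(y)]+\tfrac3{25}\bar\omega(x,d)+\tfrac32\kappa .$$

It remains to check that $2\psi\chi\ge\omega/5-\gamma$ everywhere. By symmetry take $y\ge0$, and note that $\operatorname{sp}(-\frac18)\le e^{-M/8}/M\le\gamma/2$. If $y\le\frac18$, then $\omega\le\gamma$ and $\psi\chi\ge0$. If $y\ge\frac18$, then $\psi\ge\frac18-\gamma\ge\frac1{10}$, $\chi\ge0$ and $\omega\le\chi+\gamma$. This proves (11). ∎

Define the gap, the kinetic energy and the total energy by

$$\delta=f(x)-f^*,\qquad K=\frac{\eta\|d\|^2}{2\gamma},\qquad\mathcal E(z)=\delta+K-\tfrac12\langle d,w(x)\rangle .$$

From now on, take

$$\ell=-\frac{\hat\gamma}{\theta}\langle\xi,w(x)\rangle-\frac{\hat\gamma^2s^2\|w(x)\|^2}{2\theta^2},\qquad\hat\gamma=\frac{\gamma}{1+2\gamma}.$$

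Sub-Gaussianity gives $\mathbb Ee^\ell\le1$.

**Lemma B.2.** *Under (1), if $f$ is $L$-smooth and $\eta L\le1/300$, then*

$$\mathbb E\big[\mathcal E(z')-\mathcal E(z)-\theta\log W\big]\le-\frac\gamma{10}(q+K)+\gamma^2\|w\|^2\Big(\frac{10}\eta+\frac{s^2}{2\theta}\Big)+3n\gamma\theta. \tag{13}$$

*Under (3), let $f$ be any convex function, with $\nabla f$ denoting the mean of the oracle. Then (13) holds after adding $\theta\big[\mathbb E\bar\chi(z')-\bar\chi(z)-\frac2{25}\bar\omega(z)\big]$ to its right side.*

*Proof.* Along the path $d(u)$, the derivative of $K$ is $-\theta y(d(u),g)/\gamma$. Therefore

$$K'-K-\theta\log V=B\theta(n\tau-\ell)-\theta I. \tag{14}$$

*Position update.* Under (1), smoothness, the bound $\log(1-\bar\psi)\le-\bar\psi$, and (4) give

$$f(x')-f(x)-\theta\log\frac WV\le-\Big(1-\frac{\eta L}2\Big)\eta\|d'\|^2+\theta\bar\chi(x,d'). \tag{15}$$

Under (3), convexity gives $f(x')-f(x)=-\eta\int_0^S\langle\nabla f(x-\eta ud'),d'\rangle\,du$ for any selection of subgradients. By (4) and (5), the left side of (15) then has expectation $-\eta\,\mathbb E\|d'\|^2+\theta\,\mathbb E\bar\chi(z')$.

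*Cross term.* The map $w$ is 1-Lipschitz and $\mathbb E(1-e^{-\tau})=2\hat\gamma$. So under either update, the expected increment of $-\frac12\langle d,w\rangle$ is at most

$$-\hat\gamma\,\mathbb E\big[B\langle\nabla f(x)+\xi-d,\,w\rangle\big]+\tfrac\eta2\,\mathbb E\|d'\|^2. \tag{16}$$

The term $\mathbb E[B\langle\xi,w\rangle]$ is the bias caused by choosing $\beta$ after seeing $g$. It cancels exactly against the linear part of $-B\theta\ell$ in (14).

*Summing.* Add (14)–(16) and use $\frac14\le\mathbb EB\le\frac34$. Under (1), Lemma B.1 bounds $\mathbb E[\bar\chi(x,d')-I]$ by $\gamma+\frac52\kappa$. The left side of (13) is thus at most

$$-\frac{1-\eta L}{2}\eta\,\mathbb E\|d'\|^2-\frac{\hat\gamma q}4+\gamma\|d\|\|w\|+\frac{\gamma^2s^2\|w\|^2}{2\theta}+\Big(\frac{3n}2+1\Big)\gamma\theta+30\eta\gamma\|d\|^2+\frac{\gamma q}{10}.$$

Under (3), use only (11). This gives the same bound with $L=0$, plus the stated extra term.

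Finally, $d'=d$ with probability at least $\frac14$, so the first term is at most $-\eta\|d\|^2/9$. We also have $\hat\gamma/4\ge\gamma/5$, $30\gamma\le1/30$, and $\gamma\|d\|\|w\|\le\eta\|d\|^2/40+10\gamma^2\|w\|^2/\eta$. The terms in $\|d\|^2$ add up to at most $-\eta\|d\|^2/20=-\gamma K/10$, which proves (13). ∎

## C PROOFS OF SECTION 3.3

Write $H_t=\mathcal E/\theta_t$, with $\mathcal E$ formed using $\gamma_t$. Young's inequality gives

$$\tfrac12|\langle d,w\rangle|\le\frac K2+\frac{\gamma\|w\|^2}{4\eta}. \tag{17}$$

Let $r_0^2=\eta\theta_0$ and $\nu_0^2=\gamma_0\theta_0/\eta$ be the initial variances. At time $0$ we have $\mathbb EK=n\theta_0/2$ and $\mathbb E\langle d_0,w(x_0)\rangle=0$. Hence

$$\mathbb E\big[H_0(z_0)+\log\rho_0(z_0)\big]=\frac{\mathbb E\delta(x_0)}{\theta_0}-\frac n2-n\log(2\pi r_0\nu_0). \tag{18}$$

For smooth $f$, $\mathbb E\delta(x_0)\le\Delta+n\eta L\theta_0/2$. The first two terms on the right of (18) then sum to at most $\Delta/\theta_0$.

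### C.1 Proof of Theorem 3.4

Take $w=x-x^*$. Convexity gives $q\ge\delta$. Co-coercivity gives $\|\nabla f\|^2\le Lq$, which implies (9). Letting $\|x\|\to\infty$ in Assumption 3.3 shows that $\mu\le L/2$. So $\gamma_t\le\eta\mu/440\le1/900$, and (8) holds.

*Changing the parameters.* By (2), $\theta_t$ is nonincreasing and $\theta_t/\gamma_t$ is nondecreasing. Thus

$$1\ge\frac{\theta_t}{\theta_{t-1}}\ge\frac{\gamma_t}{\gamma_{t-1}}=1-\frac{\gamma_t}{60}. \tag{19}$$

Together with (17), and with the right side evaluated at time $t$, this gives

$$H_t(z_t)-H_{t-1}(z_t)\le\frac{\gamma}{60\theta}\Big(\delta+\frac52K+\frac{\gamma\|w\|^2}{4\eta}\Big)\le\frac1\theta\Big(\frac\gamma{20}(\delta+K)+\frac{\gamma^2\|w\|^2}{\eta}\Big).$$

Set $H_{-1}=H_0$. Lemma B.2 and Assumption 3.3 yield

$$\mathbb E\big[H_t(z_{t+1})-H_{t-1}(z_t)-\log W_t\big]\le\frac\gamma\theta\,\mathbb E\Big[-\frac\delta{20}+\gamma\Big(R^2+\frac\delta\mu\Big)\Big(\frac{11}\eta+\frac{s^2}{2\theta}\Big)\Big]+3n\gamma .$$

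The coefficient of $\delta$ is nonpositive, because $\gamma\le\eta\mu/440$ and $\theta\ge20\gamma s^2/\mu$. Also $\theta\ge\gamma R^2/(n\eta)$ and $\theta^2\ge\gamma s^2R^2/n$. The right side is therefore at most $15n\gamma_t$. Sum over $t<T$ and apply Lemma A.1:

$$\mathbb E\big[H_{T-1}(z_T)+\log\varphi(z_T)\big]\le\mathbb E\big[H_0(z_0)+\log\rho_0(z_0)\big]+900\,n\log N. \tag{20}$$

*The last iterate.* Let $(\gamma,\theta)=(\gamma_{T-1},\theta_{T-1})$. Choose $\varphi=N(x^*,r_1^2I)\otimes N(0,\nu_1^2I)$, with $r_1^2=R^2/n+\theta/\mu$ and $\nu_1^2=4\gamma\theta/\eta$. By Assumption 3.3 and (17),

$$-\log\varphi\le n\log(2\pi r_1\nu_1)+\frac n2+\frac{\delta}{2\theta}+\frac K{4\theta},\qquad H_{T-1}\ge\frac{3\delta}{4\theta}+\frac K{2\theta}-\frac n4 .$$

Substituting these bounds and (18) into (20) gives

$$\frac{\mathbb E(\delta+K)(z_T)}{4\theta}\le\frac\Delta{\theta_0}+900\,n\log N+n\log\frac{r_1\nu_1}{r_0\nu_0}+n. \tag{21}$$

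By (2), $\Delta/\theta_0\le n\eta\mu/\gamma_0\le441n$. Also $\nu_1\le2\nu_0$ and $r_1^2\le2r_0^2/\gamma_0$, so the ratio inside the logarithm is at most $\sqrt N$. Hence $\mathbb E(\delta+K)(z_T)\le Cn\theta_{T-1}\log N$, which is the stated bound.

*Almost sure convergence.* If $R=0$, this bound gives

$$\mathbb E\|x_T-x^*\|^2=O\Big(\frac{\log^2T}{T}\Big),\qquad\mathbb E\|d_T\|^2=O\Big(\frac{\log^2T}{T^2}\Big).$$

Let $Z_j=\|x_{j^2}-x^*\|+\eta\sum_{j^2<t\le(j+1)^2}\|d_t\|$. Minkowski's inequality gives $\mathbb EZ_j^2=O(j^{-2}\log^2j)$. This is summable, so $Z_j\to0$ almost surely. Since $\|x_t-x^*\|\le Z_j$ for $j^2\le t\le(j+1)^2$, we obtain $x_t\to x^*$. ∎

### C.2 Proof of Theorem 3.5

Take $w=\nabla f/L$, so that $q=\|\nabla f\|^2/L$. Conditions (8) and (9) hold. Since $\gamma\le\eta L/400$ and $\theta\ge20\gamma s^2/L$, the right side of (13) is at most

$$-\frac{\gamma\|\nabla f(x)\|^2}{20L}-\frac{\eta\|d\|^2}{20}+3n\gamma\theta. \tag{22}$$

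Choose $\varphi=N(\bar x,r_1^2I)\otimes N(0,\nu_1^2I)$, with $r_1^2=20T\eta\theta$ and $\nu_1^2=4\gamma\theta/\eta$. We have $\|x_T-\bar x\|^2\le2\|x_0-\bar x\|^2+2T\eta^2\sum_{t=1}^T\|d_t\|^2$. Therefore

$$-\mathbb E\log\varphi(z_T)\le n\log(2\pi r_1\nu_1)+\frac n{20}+\sum_{t=1}^T\frac{\eta\,\mathbb E\|d_t\|^2}{20\theta}+\frac{\mathbb EK(z_T)}{4\theta}.$$

The summands with $t<T$ are absorbed by the second term of (22). The summand $t=T$ is at most $\mathbb EK(z_T)/(4\theta)$. By (17) and $\|w\|^2\le2\delta/L$, we have $\mathcal E\ge K/2$, which absorbs both terms in $K(z_T)$.

Summing (22) and using Lemma A.1 and (18) now gives

$$\frac{\gamma}{20L\theta}\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\frac\Delta\theta+3n\gamma T+\frac n2\log(80T)+\frac n{20}.$$

Rearranging proves the theorem. ∎

### C.3 Proof of Theorem 3.6

Let $\Pi=f-f_0$ be the penalty, and take $w=x-x^*$ with $x^*\in\mathcal B$ a minimizer. The penalty is convex and $1/(300\eta)$-smooth, and it vanishes at $x^*$. Since $\langle\nabla f_0,w\rangle\ge0$ and $\Pi\le\delta$,

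$$\|\nabla\Pi\|^2\le\frac q{300\eta},\qquad\|\nabla\Pi\|^2=\frac\Pi{150\eta}\le\frac\delta{150\eta}.$$

As $\|g\|^2\le2G^2+2\|\nabla\Pi\|^2$, condition (9) holds with $\sigma=G$. Assumption 3.3 follows from $\|w\|\le2R_0+\operatorname{dist}(x,\mathcal B)$. Here $t_0$ and $\gamma_0$ are absolute constants, and (8) holds. Moreover,

$$\mathbb E\delta(x_0)\le\Delta+G\sqrt{n\eta\theta_0}+n\theta_0\le Cn\theta_0 .$$

The argument of Section C.1 now applies, using the second part of Lemma B.2. It gives (21), with $Cn$ in place of $\Delta/\theta_0$ and with the additional term

$$\sum_{t<T}\mathbb E\Big[\bar\chi_t(z_{t+1})-\bar\chi_t(z_t)-\tfrac2{25}\bar\omega_t(z_t)\Big] \tag{23}$$

on the right. We show that this sum nearly telescopes.

Fix $(d,g)$ and compare the parameters at times $t-1$ and $t$. We have $|\partial_M\operatorname{sp}|\le M^{-2}$ and $M_t-M_{t-1}\le\gamma_t/4$. So the change in $M$ moves $\chi$ by at most $\gamma_t/4$. By (19), the change in $\theta$ moves $y$ by at most $\gamma_t|y|/60\le\gamma_t(\omega_t(y)+\frac14)/60$. Hence

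$$\bar\chi_{t-1}(z)-\bar\chi_t(z)\le\tfrac2{25}\bar\omega_t(z)+\gamma_t .$$

It follows that (23) is at most $60\log N+\mathbb E|\bar\chi_{T-1}(z_T)|+\mathbb E|\bar\chi_0(z_0)|$.

For the two boundary terms, Young's inequality and (8) give

$$\theta|\chi(y)|\le\eta\|d\|^2+\eta\|d\|\|g\|\le2\gamma K+\frac K{16}+8\eta\gamma\|g\|^2\le\theta+\frac{\delta+K}8 .$$

The term at time $0$ is thus at most $Cn$. The term at time $T$ is at most $1$ plus half the left side of (21). We again obtain $\mathbb E\delta(x_T)\le Cn\theta_{T-1}\log N$. The theorem follows from $f_0\le f$, $s\le G$ and $GR_0\le\eta G^2+R_0^2/\eta$. ∎

## D PROOF OF THEOREM 3.7

Rescale by $X=x/(\eta\sigma)$ and $p=-d/\sigma$, and put $\alpha=1-\beta$. One step reads

$$p'=(1-\alpha)p-\alpha(b+\zeta),\qquad X'=X+p',$$

where $b=\nabla f(x)/\sigma$ is parallel to $X$ and $\zeta=\xi/\sigma$ is a unit vector.

Let $\perp$ denote projection orthogonal to $X$. Let $J=\|X\|\|p_\perp\|$ be the area spanned by $X$ and $p$, which is the angular momentum. The position update preserves this area, so

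$$J'=\|X\|\,\|p'_\perp\|,\qquad p'_\perp=(1-\alpha)p_\perp-\alpha\zeta_\perp .$$

*Step 1: forgetting barely reduces $J$.* We claim that if $J>0$, then for every $a\ge0$,

$$\mathbb E\Big[e^{a\alpha}\frac{J^2}{J'^2}\Big]\le1+3e^a\|p_\perp\|^2. \tag{24}$$

Let $v$ be uniform on the unit sphere of $\mathbb R^m$, with $m=n-1\ge11$. Then $\mathbb E\frac{v_1^2}{1-v_1^2}=\frac1{m-3}\le\frac18$. For $u\in\mathbb R^m$ and $\rho\ge0$, not both zero, put $Q=\|u\|^2+\rho^2$ and $k=2\rho\|u\|/Q$. Note that $k^2\le\min(1,4\rho^2/Q)$. By symmetry,

$$\mathbb E\frac1{\|u+\rho v\|^2}=\frac1Q\,\mathbb E\frac1{1-k^2v_1^2}\le\frac1Q\Big(1+\frac{\rho^2}{2Q}\Big)\le\frac1{\|u\|^2+\rho^2/2}.$$

For a predictable rule, condition on $\alpha$ and $\|\zeta_\perp\|$. The direction of $\zeta_\perp$ remains uniform. With $\lambda=\|\zeta_\perp\|^2/(2\|p_\perp\|^2)$, the conditional mean of $J^2/J'^2$ is therefore at most $\big((1-\alpha)^2+\lambda\alpha^2\big)^{-1}$. Convexity and the Cauchy–Schwarz inequality give

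$$e^{a\alpha}\le\big(1-\alpha+\alpha e^{a/2}\big)^2\le\big((1-\alpha)^2+\lambda\alpha^2\big)\big(1+e^a/\lambda\big). \tag{25}$$

Since $\mathbb E\|\zeta_\perp\|^{-2}=1+\frac1{n-3}\le\frac32$, we obtain (24).

For the noise in (c), $J'^2/J^2=(1-\alpha)^2+\alpha^2/\|p_\perp\|^2$ holds identically. Then (25), with $\lambda=\|p_\perp\|^{-2}$, proves (24) for every rule. In both cases, (24) shows that $J$ stays positive almost surely.

*Step 2: a potential.* Let $F(X)=10\|X\|^2$ for $\|X\|\le3$, and $F(X)=60\|X\|-90$ otherwise. This function is convex, differentiable and 60-Lipschitz. Define

$$\Psi=J^{-2}\exp\big(F(X-p)-F(X)\big).$$

Suppose $\|p\|\le2$ and $\|b\|\le1$, so that $\|p'-p\|\le4\alpha$. Put

$$a=4\|\nabla F(X)\|,\qquad\Gamma=F(X-p)-F(X)+\langle\nabla F(X),p\rangle\ge0 .$$

By convexity, $2F(X)-F(X+p')-F(X-p)\le a\alpha-\Gamma$. Thus (24) gives

$$\mathbb E\Psi'\le\Psi\,\big(1+3e^a\|p_\perp\|^2\big)e^{-\Gamma}.$$

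If $\|X\|\le1/80$, then $a\le1$ and $\Gamma=10\|p\|^2$. Also $\Psi\|p\|^2\ge e^{-F(X)}/\|X\|^2\ge5$. Hence

$$\mathbb E\Psi'\le\Psi e^{-\|p\|^2}\le\Psi-\tfrac15\Psi\|p\|^2\le\Psi-1. \tag{26}$$

If $\|X\|>1/80$, then $a$ and $\Psi\|p_\perp\|^2=e^{F(X-p)-F(X)}/\|X\|^2$ are bounded by absolute constants. So for an absolute constant $C_0$,

$$\mathbb E\Psi'\le\Psi+C_0. \tag{27}$$

*Step 3: conclusion.* For (a), fix $t_1\ge1$ and condition on a past with $\|X_{t_1-1}\|\le1/80$. While the iterates remain in this ball, $\|p_t\|=\|X_t-X_{t-1}\|\le2$ and $\|b\|\le1$, so (26) applies. Since $\Psi\ge0$, the expected time to leave the ball after $t_1$ is at most $\Psi_{t_1}<\infty$. As $t_1$ was arbitrary, the iterates are almost surely outside the ball infinitely often.

For (b), the bounds $\|p_t\|\le2$ and $\|b\|\le1$ hold at all times. Summing (26) and (27) gives

$$0\le\mathbb E\Psi_T\le\Psi_0-T+(C_0+1)\sum_{t<T}\mathbb P(\|x_t\|>r).$$

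This proves (b) with $c=1/(C_0+1)$. Steps 2 and 3 used only (24) and $\|\zeta\|=1$, so they also prove (c). ∎
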